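# FAR: Near-Optimal Evasion Attacks from the Hessian Spectrum Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adversarial training of a malware detector repeatedly maximizes an attack criterion over $d$ binary features. The PAD framework of Li et al. analyzes this maximization under strong concavity, yet the Hessians it reports are mostly flat and, on one dataset, indefinite. We ask what such a spectrum guarantees if it holds at every point while the eigenvectors vary arbitrarily. We show that it controls *global* optimization, through a log-determinant of the Hessian. Our Far-start Attack with Restarts (FAR) evaluates one gradient at a random point far outside the feasible box and takes one projected step. We prove that: (i) the number of restarts needed depends on the spectrum and not on $d$; (ii) at fixed accuracy, the logarithm of this number is optimal up to constants for every spectrum, even with one positive eigenvalue; (iii) a bounded Frobenius norm gives query complexity $\exp(\Theta(\sqrt d))$; (iv) attacks that stay inside the box need $\exp(\Omega(d))$ queries even when the Hessian has rank one.

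## 1 Introduction

Adversarial training alternates between an inner maximization, which looks for a strong attack, and an outer minimization, which updates the detector [2]. Guarantees for this procedure usually require the inner problem to be solved almost globally. Following Sinha et al. [3], Principled Adversarial Malware Detection (PAD) [1] subtracts a learned convex penalty [4] from the loss, with the aim of making the resulting criterion strongly concave.

Li et al. test this aim by plotting the sorted eigenvalues of the criterion's Hessian [1, Fig. 5]. A few are large and negative, most are close to zero, and on the Malscan dataset some remain positive. Their convergence theorem does not cover such a spectrum. This raises a question.

> *Suppose the Hessian of the criterion has a spectrum of this kind at every point. Does that alone make the inner maximization tractable?*

Existing methods leave this open. For general smooth functions, global maximization takes exponentially many queries in $d$ [5]. Faster global methods are known for quadratics with few significant directions [6], [7] and for functions that vary along one fixed subspace of low dimension [8]–[10]. An eigenvalue plot supplies no such subspace, since the eigenvectors may change from point to point. Pointwise spectral bounds have been used to accelerate convex optimization and the search for stationary points [11], but a stationary point can be a poor attack.

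**Our Contributions.** We answer the question affirmatively and determine the cost. Below, $L$ bounds the Hessian eigenvalues in absolute value, and the target error is $\varepsilon Ld/4$. One gradient-sign step from the center of the box achieves $\varepsilon=1$.

- **A global guarantee without concavity.** We introduce FAR and bound its success probability by a log-determinant of the pointwise Hessian (Theorem 1). The Hessian may have full rank, arbitrary signs and discontinuous eigenvectors. The main tool is a dimension-free lower bound on the Gaussian measure of sublevel sets (Proposition 1).
- **Lower bounds.** The same log-determinant bounds the cost of every query-based attack from below (Theorem 2). We also determine the complexity under every Schatten norm (Theorem 3). Table 1 lists cases in which the bounds match.
- **Infeasible queries are necessary.** Attacks that evaluate the criterion only inside the box, including the mixture used to train PAD, can be exponentially slower than FAR (Theorem 4).

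**Table 1.** Logarithm of the worst-case query complexity, for $\varepsilon\le1/240$. The first three rows hold for large $d$, up to an additive constant. The last holds for all $d$, up to an additive $O(\ln 2d)$.

| Hessian at every point | $\ln(\text{queries})$ |
|---|---|
| nuclear norm at most $rL$, with $\varepsilon$ fixed | $\Theta(r)$ |
| rank at most $r$ | $\Theta(r\ln(1/\varepsilon))$ |
| $k$-th largest absolute eigenvalue at most $4L\,2^{-k}$ | $\Theta(\ln^2(1/\varepsilon))$ |
| Schatten $p$-norm at most $L$ | $\Theta(\min\{d,\ d^{1-1/p}/\varepsilon\})$ |

To our knowledge, Theorem 1 is the first dimension-free guarantee for constrained global optimization that assumes only pointwise bounds on the sizes of Hessian eigenvalues.

**Paper outline.** Section 2 gives background and Section 3 sets up the problem. Section 4 presents the attack, which Section 5 analyzes. Section 6 studies its optimality. Section 7 discusses related work and Section 8 concludes. The longer proofs are in Appendix A.

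## 2 Background Knowledge

**Notations.**

- **Criterion:** $\mathcal J(x)=\mathcal F(\theta,x,1)-\lambda\psi_\vartheta(x)$, where $\mathcal F$ is the loss of the malware detector, $\psi_\vartheta$ is the adversary detector and $\lambda\ge0$. Our results do not use this decomposition.
- **Feasible set:** we freeze the features that cannot be modified and let $d$ count the others. The box is then $[0,1]^d$, with center $c=(\frac12,\dots,\frac12)$ and circumradius $R=\sqrt d/2$. We write $\mathcal J^*=\max_{\{0,1\}^d}\mathcal J$.
- **Vectors and matrices:** $\|\cdot\|$ is the Euclidean norm, $B(c,R)$ is the closed ball, and $G$ is a standard Gaussian vector in $\mathbb R^d$. For symmetric $H$, the matrices $H_+$ and $|H|$ are obtained by replacing each eigenvalue $\nu$ with $\max(\nu,0)$ and $|\nu|$, respectively.

### 2.1 The Inner Maximization of PAD

PAD relaxes $\{0,1\}^d$ to the box. Its Stepwise Mixture of Attacks (SMA) computes three projected ascent steps, normalized in $\ell_1$, $\ell_2$ and $\ell_\infty$, and keeps the one whose rounding scores best. Every point at which SMA evaluates $\mathcal J$ or $\nabla\mathcal J$ lies in the box.

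### 2.2 Lipschitz Maps

We use the following facts [13]. A Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$ is differentiable almost everywhere (a.e.) and sends null sets to null sets. If it is a gradient, its derivative is symmetric a.e. If $\Phi$ is injective on a Borel set $C$, with inverse $p$, then every Borel function $\omega\ge0$ satisfies the area formula

$$\int_{\Phi(C)}\omega(p(u))\,du=\int_C\omega(x)\,|\det\nabla\Phi(x)|\,dx.\tag{1}$$

## 3 The Spectral Framework

### 3.1 Threat Model and Design Objective

**Threat model.** The attacker may query the value and gradient of $\mathcal J$ at any point of $\mathbb R^d$. This is the access available in adversarial training, where the networks accept arbitrary real inputs. Only the output has to be feasible.

**Assumption 1 (Smoothness).** The gradient $\nabla\mathcal J$ is $L$-Lipschitz on $\mathbb R^d$.

Networks with ELU activations, as in [1], satisfy this for some $L$. Let $\nu_1(x),\dots,\nu_d(x)$ be the eigenvalues of $\nabla^2\mathcal J(x)$. For $\eta>0$ and $p\ge1$, define

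$$\mathcal D(\eta)=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\sum_k\ln\Big(1+\frac{|\nu_k(x)|}{\eta L}\Big),\qquad S_p=\operatorname*{ess\,sup}_{x\in\mathbb R^d}\Big(\sum_k|\nu_k(x)|^p\Big)^{1/p}.$$

Always $\mathcal D(\eta)\le S_1/(\eta L)$. If the Hessian has rank at most $r$ a.e., then $\mathcal D(\eta)\le r\ln(1+1/\eta)$. The attacker knows $L$ and upper bounds on these quantities.

**Design objective.** An attack is *$\varepsilon$-optimal* on a class of criteria if, for each member, it returns with probability at least $1/2$ a point $x'\in\{0,1\}^d$ with

$$\mathcal J(x')\ge\mathcal J^*-\varepsilon LR^2.$$

### 3.2 Design Rationale

We first describe the three ideas informally.

**A maximizer can be recovered from its gradient.** For $a>0$, a global maximizer $x_0$ of $\mathcal J(x)-\frac a2\|x-c\|^2$ over the box satisfies $x_0=\operatorname{Proj}(c+\nabla\mathcal J(x_0)/a)$. This does not require concavity. It therefore suffices to find any point, feasible or not, whose gradient is close to $\nabla\mathcal J(x_0)$.

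**Large noise removes the need to know $x_0$.** Gaussians of variance $s$ per coordinate, centered at $x_0$ and at $c$, have relative entropy at most $R^2/(2s)$. For $s\approx R^2/D$ this is $O(D)$ in any dimension. Such noise has length about $R\sqrt{d/D}$, so it leaves the box far behind.

**A flat spectrum tolerates large noise.** Most of the noise falls in flat directions, and a proximal map can undo the rest. The probability that no correction is needed is governed by the Jacobian of that map. This Jacobian is a determinant, so it does not depend on the eigenvectors.

## 4 Instantiating the Framework

For $D\ge1$, let $\mathbb Q_D$ be the law of $c+\sqrt s\,G$, where $s$ is uniform on $[R^2/D,\,2R^2/D]$ and independent of $G$. The randomness of $s$ is used in the proof.

The continuous part of the attack works for any $c$, any $R>0$ and any nonempty closed convex set $K\subseteq B(c,R)$. It thus also covers norm-bounded perturbations.

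> **Algorithm 1: Far-start Attack with Restarts (FAR)**
>
> **Input:** $K$, $L$, accuracy $\varepsilon\in(0,1]$, a number $D\ge\max\{1,\mathcal D(\varepsilon^3/72)\}$, and a number of trials $N$.
>
> Repeat steps 1–3 independently $N$ times.
> 1. Draw $Z\sim\mathbb Q_{2D}$.
> 2. Set $\hat x=\operatorname{Proj}_K\big(c+\nabla\mathcal J(Z)/(\varepsilon L)\big)$.
> 3. For a binary attack, draw independent bits $x'_i\sim\operatorname{Bernoulli}(\hat x_i)$.
>
> Return the candidate with the largest value of $\mathcal J$.

The gradient is taken at $Z$, but the step starts from $c$. On the box, a trial costs one gradient, one value and $O(d)$ further operations. The trials can run in parallel.

## 5 Theoretical Analysis

We start with the estimate on which the analysis rests. It constrains only the positive eigenvalues of a nonnegative function.

**Proposition 1.** *Let $h:\mathbb R^d\to[0,\infty)$ have a Lipschitz gradient and vanish at some point of $B(c,R)$. Let $\mu>0$ and $D\ge1$ satisfy*

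$$\ln\det\big(I+(\nabla^2h)_+/\mu\big)\le D\quad\text{a.e.}$$

*Then $\Pr_{Z\sim\mathbb Q_D}[h(Z)\le3\mu R^2]\ge e^{-5D}$.*

The proof is in Appendix A.1. We would like to apply this to $\|\nabla\mathcal J-\nabla\mathcal J(x_0)\|^2$, but the Hessian of that function involves third derivatives of $\mathcal J$. The next proof uses a comparable function whose Hessian does not.

**Proposition 2.** *Suppose Assumption 1 holds. Let $\eta>0$ and $D\ge\max\{1,\mathcal D(\eta)\}$. For every $x_0\in B(c,R)$,*

$$\Pr_{Z\sim\mathbb Q_{2D}}\Big[\|\nabla\mathcal J(Z)-\nabla\mathcal J(x_0)\|\le6\sqrt\eta\,LR\Big]\ge e^{-10D}.$$

*Proof.* Put $f(x)=\mathcal J(x)-\langle\nabla\mathcal J(x_0),x\rangle$ and

$$h(x)=\max_{y\in\mathbb R^d}\big\{f(y)-L\|y-x\|^2\big\}-f(x).$$

Since $|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le\frac L2\|v\|^2$, we have

$$\frac{\|\nabla f(x)\|^2}{6L}\le h(x)\le\frac{\|\nabla f(x)\|^2}{2L}.\tag{2}$$

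In particular, $h\ge0$ and $h(x_0)=0$.

The function being maximized is strongly concave. Its maximizer $y(x)$ solves $y-\nabla f(y)/(2L)=x$. As $\nabla f/(2L)$ is $\frac12$-Lipschitz, $y(\cdot)$ is a bi-Lipschitz bijection of $\mathbb R^d$. The envelope theorem gives $\nabla h(x)=\nabla f(y(x))-\nabla f(x)$, which is Lipschitz.

For a.e. $x$, both $H=\nabla^2f(x)$ and $H'=\nabla^2f(y(x))$ exist and obey the bound defining $\mathcal D(\eta)$. At such $x$,

$$\nabla^2h(x)=H'\big(I-H'/(2L)\big)^{-1}-H\preceq2|H'|+|H|.$$

For $A,B\succeq0$ we have

$$\det(I+A+B)=\det(I+A)\det\big(I+B^{1/2}(I+A)^{-1}B^{1/2}\big)\le\det(I+A)\det(I+B).$$

Take $\mu=2\eta L$. The last two displays and the monotonicity of eigenvalues give $\ln\det(I+(\nabla^2h)_+/\mu)\le2D$ a.e. By Proposition 1, $h(Z)\le6\eta LR^2$ with probability at least $e^{-10D}$. The left inequality in (2) finishes the proof. ∎

Gradients that are more than $12\sqrt\eta LR$ apart define disjoint events in Proposition 2. A maximal separated set of gradients therefore gives the following.

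**Corollary 1.** *Under the same hypotheses, $\nabla\mathcal J(B(c,R))$ is covered by at most $e^{10D}$ balls of radius $12\sqrt\eta\,LR$.*

Our main guarantee is proved in Appendix A.2.

**Theorem 1.** *Suppose Assumption 1 holds. Each trial of Algorithm 1 satisfies*

$$\Pr\Big[\mathcal J(\hat x)\ge\max_K\mathcal J-\varepsilon LR^2\Big]\ge e^{-10D}.$$

*For $K=[0,1]^d$, it also satisfies*

$$\Pr\Big[\mathcal J(x')\ge\mathcal J^*-2\varepsilon LR^2-\tfrac12S_1\ln(2d)\Big]\ge\tfrac12e^{-10D}.$$

Hence $N\ge2e^{10D}\ln(1/\delta)$ trials succeed with probability at least $1-\delta$. When $d/\ln(2d)\ge4S_1/(\varepsilon L)$, running FAR at accuracy $\varepsilon/4$ gives an $\varepsilon$-optimal attack. For fixed $\varepsilon$ and $S_1/L$, it makes a constant number of queries in every such dimension.

## 6 Optimality

We examine Theorem 1 through four Research Questions (RQs). The lower bounds hold for randomized adaptive attacks, even if a query also returns the Hessian. They do not cover attacks that inspect network weights. The proofs are in Appendices A.3–A.7.

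### 6.1 RQ1: Is the Log-Determinant the Right Quantity?

Fix $1=\Lambda_1\ge\dots\ge\Lambda_n>0$, and put $\Lambda_k=0$ for $k>n$. Let $\mathfrak C_\Lambda$ consist of the $C^2$ criteria whose Hessian, at every point,

- has at most one positive eigenvalue, which is at most $L$, and
- has $k$-th smallest eigenvalue at least $-L\Lambda_k$, for every $k$.

Put $\mathcal D_\Lambda(\eta)=\sum_k\ln(1+\Lambda_k/\eta)$. Members of $\mathfrak C_\Lambda$ satisfy $\mathcal D\le2\mathcal D_\Lambda$.

**Theorem 2.** *Let $\varepsilon\le1/240$. For all sufficiently large $d$, an $\varepsilon$-optimal attack on $\mathfrak C_\Lambda$ needs at least*

$$\tfrac12\exp\big(\mathcal D_\Lambda(\varepsilon)/20000\big)-1$$

*queries. The hard criteria have Hessian rank at most $n$.*

For $\eta\le1$ we have $\ln2\sum_k\Lambda_k\le\mathcal D_\Lambda(\eta)\le\eta^{-1}\sum_k\Lambda_k$. Thus, at fixed accuracy, the exponents in Theorems 1 and 2 both have order $\sum_k\Lambda_k$. They also have the same order in $\varepsilon$ whenever $\mathcal D_\Lambda(\varepsilon^3)=O(\mathcal D_\Lambda(\varepsilon))$. Taking $\Lambda_k=1$ for $k\le r$, or $\Lambda_k=2^{1-k}$ with $n$ large, gives the lower bounds in the first three rows of Table 1.

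> **Answer to RQ1:** Yes, up to a polynomial change in accuracy. Once a single positive eigenvalue is allowed, additional negative curvature makes the worst case harder.

### 6.2 RQ2: What Does a Norm Bound on the Hessian Give?

**Theorem 3.** *Let $1\le p<\infty$, $\varepsilon\le1/240$ and $M=\min\{d,\ d^{1-1/p}/\varepsilon\}$. Let $N^*$ be the least number of queries of an $\varepsilon$-optimal attack on the criteria satisfying Assumption 1 and $S_p\le L$. For every $d$,*

$$\tfrac12e^{M/384}-1\le N^*\le Cd^3e^{3M},$$

*where $C$ is an absolute constant.*

The attack behind this upper bound uses exponential computation. For fixed $\varepsilon$ and $p$ and large $d$, FAR attains the same order of exponent in running time as well, because $S_1\le d^{1-1/p}S_p$.

> **Answer to RQ2:** At fixed accuracy, the nuclear norm is the only Schatten norm that gives dimension-free complexity. The Frobenius norm gives $\exp(\Theta(\sqrt d))$.

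### 6.3 RQ3: Must the Attack Leave the Box?

**Theorem 4.** *Let $\varepsilon\le1/48$ and $\rho\ge1$. Consider the $C^2$ criteria satisfying Assumption 1 whose Hessian has rank at most one. An $\varepsilon$-optimal attack on this class whose queries lie in $B(c,\rho R)$ needs at least $\frac12e^{d/(8\rho^2)}-1$ queries.*

> **Answer to RQ3:** Yes. Projected attacks such as SMA, with any restart rule, need about $e^{d/8}$ queries on a class where FAR needs a constant number at fixed accuracy. Any attack with a constant number of queries must go to distance $\Omega(R\sqrt d)$, as FAR does.

### 6.4 RQ4: Is There a Hidden Fixed Subspace?

**Proposition 3.** *For every integer $r\ge1$ there are a dimension $d$ and a $C^2$ criterion satisfying Assumption 1, with Hessian rank at most $r+1$, whose gradients on the box include at least $e^{r/4}$ orthogonal vectors of length at least $LR/15$.*

A subspace within $LR/30$ of all these gradients has dimension at least $\frac34e^{r/4}$. Indeed, its orthogonal projector keeps at least $3/4$ of the squared length of each one.

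> **Answer to RQ4:** Not one of comparable dimension. A grid search over such a subspace costs doubly exponentially in $r$, whereas FAR needs $e^{O(r)}$ trials at fixed accuracy.

## 7 Related Work

We group earlier work into attacks, optimization and analysis.

**Attacks.** The analyses in [1], [3] rely on strong concavity. Adding noise before one gradient step goes back to Tramèr et al. [14]. De Jorge et al. [15] found empirically that larger, unclipped noise helps single-step adversarial training. FAR has a similar form, with much larger noise that is discarded once the gradient is computed.

**Optimization with low-dimensional structure.** Vavasis [6] approximates quadratic programs with few non-convex directions, and Frieze and Kannan [7] treat dense quadratics by low-rank approximation. Wang et al. [8] introduced random embeddings for functions that vary along a fixed subspace. Cartis et al. extend this to boxes [9] and learn the subspace from sampled gradients [10]. Theorem 1 needs no fixed subspace, and Proposition 3 shows that the difference can be exponential.

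Yue et al. [11] use the pointwise quantities $\sup_x\sum_k|\nu_k(x)|^\alpha$ for convex problems and second-order stationarity. Peng et al. [12] prove lower bounds for deterministic value-query methods under a bound on the curvature trace. Our upper bounds concern global optima of non-concave criteria. Hidden bumps and median-of-means estimation, which we use in Section 6, are classical [5].

**Analysis.** Proposition 1 adapts the contact-set proof of the Aleksandrov–Bakelman–Pucci estimate [16], in its sliding-paraboloid form [17], to Gaussian measure. Averaging over the variance is what keeps its constants independent of $d$. A Boolean analogue is Simon's lemma that a nonempty subgraph of the $d$-cube with minimum degree $d-s$ has at least $2^{d-s}$ vertices [18]. Quadratic inf- and sup-convolutions are standard [19].

Chatterjee and Dembo [20] and Eldan [21] showed that a small set of gradients leads to mean-field behavior. For quadratics, a bounded operator norm and a squared Frobenius norm of $o(d)$ suffice [22]. Corollary 1 gives a small gradient set for every smooth function satisfying this condition throughout $\mathbb R^d$. If $L$ is fixed and $S_2^2=o(d)$, then $S_1=o(d)$. Letting $\eta\to0$ slowly covers the gradients on the box by $e^{o(d)}$ balls of radius $o(\sqrt d)$.

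## 8 Conclusion

A Hessian spectrum that is mostly flat at every point makes the inner maximization globally solvable at a cost independent of the dimension, provided that the attack queries far outside the feasible set.

Three limitations remain. For a general spectrum, our upper and lower exponents are evaluated at accuracies of order $\varepsilon^3$ and $\varepsilon$, and we do not know whether this gap can be closed. The spectral bound must hold throughout $\mathbb R^d$, which measurements at test examples do not establish. Finally, the constants are large, and we make no empirical claim for FAR.

## References

[1] D. Li, S. Cui, Y. Li, J. Xu, F. Xiao, and S. Xu, "PAD: Towards principled adversarial malware detection against evasion attacks," arXiv:2302.11328, 2023.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, "Towards deep learning models resistant to adversarial attacks," *ICLR*, 2018.

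[3] A. Sinha, H. Namkoong, and J. Duchi, "Certifying some distributional robustness with principled adversarial training," *ICLR*, 2018.

[4] B. Amos, L. Xu, and J. Z. Kolter, "Input convex neural networks," *ICML*, 2017.

[5] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] S. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, 1992.

[7] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[8] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas, "Bayesian optimization in a billion dimensions via random embeddings," *J. Artif. Intell. Res.*, vol. 55, 2016.

[9] C. Cartis, E. Massart, and A. Otemissov, "Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings," *Math. Program.*, vol. 198, 2023.

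[10] C. Cartis, X. Liang, E. Massart, and A. Otemissov, "Learning the subspace of variation for global optimization of functions with low effective dimension," arXiv:2401.17825, 2024.

[11] P. Yue, L. Yang, C. Fang, and Z. Lin, "Zeroth-order optimization with weak dimension dependency," arXiv:2307.05753, 2023.

[12] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[14] F. Tramèr et al., "Ensemble adversarial training: Attacks and defenses," *ICLR*, 2018.

[15] P. de Jorge et al., "Make some noise: Reliable and efficient single-step adversarial training," *NeurIPS*, 2022.

[16] L. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. AMS, 1995.

[17] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.

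[18] H.-U. Simon, "A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions," *FCT*, 1983.

[19] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

[20] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, vol. 299, 2016.

[21] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, vol. 28, 2018.

[22] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Related Fields*, vol. 168, 2017.

## Appendix A: Theorem Proofs

Throughout, we translate so that $c=0$. The box becomes $[-\frac12,\frac12]^d$, and its vertices represent the binary vectors.

### A.1 Proposition 1

Dividing $h$ by $\mu$, assume $\mu=1$. Let $h(x_0)=0$ with $\|x_0\|\le R$. Put $s_0=R^2/D$, and let $\gamma_s$ be the density of $\sqrt s\,G$.

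**The proximal map.** Define

$$V(u)=\min_x\big\{h(x)+\tfrac12\|x-u\|^2\big\}.$$

Then $0\le V(u)\le\frac12\|u-x_0\|^2$. The function $V(u)-\frac12\|u\|^2$ is an infimum of affine functions and hence concave. So $V$ is locally Lipschitz and differentiable a.e.

Suppose $V$ is differentiable at $u$ and $p$ is a minimizer there. The function $v\mapsto h(p)+\frac12\|p-v\|^2$ touches $V$ from above at $u$. Hence $p=p(u)$ is unique, and

$$q(u):=\nabla V(u)=u-p(u),\qquad 2V(u)=2h(p(u))+\|q(u)\|^2.\tag{3}$$

Stationarity gives $u=\Phi(p(u))$, where $\Phi(x)=x+\nabla h(x)$ is Lipschitz.

Let $\mathcal N$ be a null set outside which $\nabla h$ has a symmetric derivative satisfying the hypothesis. Since $\Phi(\mathcal N)$ is null, there is a Borel set $E$ of full measure, disjoint from $\Phi(\mathcal N)$, on which $V$ is differentiable. For $u\in E$ we have $p(u)\notin\mathcal N$. With $H=\nabla^2h(p(u))$, minimality gives $I+H\succeq0$, and so

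$$0\le\det\nabla\Phi(p(u))\le\det(I+H_+)\le e^D.\tag{4}$$

**Growth of $V$ under Gaussian noise.** Let $U=x_0+\sqrt s\,G$ and $m(s)=\mathbb EV(U)$. We claim that

$$0\le m(s)\le\frac{sD}2,\qquad m'(s)=\frac1{2s}\,\mathbb E\langle U-x_0,q(U)\rangle.\tag{5}$$

The heat equation gives $m'(s)=\frac12\int V(u)\,\Delta\gamma_s(u-x_0)\,du$. Integration by parts yields the identity in (5). This is justified because $V$ and $\|q\|^2$ grow at most quadratically.

For the inequality, fix $u\in E$ and put $A=(I+H_+)^{-1}$. Using $p(u)\pm Av$ as competitors in $V(u\pm v)$ gives

$$V(u+v)+V(u-v)-2V(u)\le v^\top\big(AHA+(I-A)^2\big)v+o(\|v\|^2).$$

An eigenvalue $\nu>0$ of $H$ contributes $\nu/(1+\nu)\le\ln(1+\nu)$ to the trace of this matrix. An eigenvalue $\nu\le0$ contributes $\nu$. The trace is therefore at most $D$.

Consider the discrete Laplacian

$$\Delta_\delta V(u)=\delta^{-2}\sum_i\big(V(u+\delta e_i)+V(u-\delta e_i)-2V(u)\big).$$

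We have shown that $\limsup_{\delta\to0}\Delta_\delta V\le D$ on $E$. Concavity of $V-\frac12\|\cdot\|^2$ gives $\Delta_\delta V\le d$ everywhere. By dominated convergence, a change of variables and the reverse Fatou lemma,

$$2m'(s)=\lim_{\delta\to0}\int V(u)\,\Delta_\delta\gamma_s(u-x_0)\,du=\lim_{\delta\to0}\mathbb E\,\Delta_\delta V(U)\le D.$$

Since $0\le m(s)\le sd/2\to0$ as $s\to0$, this proves (5).

**Change of variables.** The set $C=p(E)=\{x:\Phi(x)\in E,\ p(\Phi(x))=x\}$ is Borel, and $\Phi$ maps it bijectively onto $E$. Apply (1) and (4) with $\omega=e^{-2h/s_0}\gamma_s$. Writing $p=p(U)$ and $q=q(U)$, we obtain

$$W(s):=\mathbb E\,e^{-2h(\sqrt sG)/s_0}\ge e^{-D}\int_E\omega(p(u))\,du=e^{-D}\,\mathbb E\exp\Big(-\frac{2h(p)}{s_0}-\frac{\|p\|^2-\|U-x_0\|^2}{2s}\Big).$$

Now $p=(U-x_0)+(x_0-q)$. For $s\ge s_0$, the identity in (5) gives

$$\frac{\mathbb E\big[\|p\|^2-\|U-x_0\|^2\big]}{2s}=\frac{\mathbb E\|x_0-q\|^2}{2s}-2m'(s)\le\frac{R^2+\mathbb E\|q\|^2}{s_0}-2m'(s).$$

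Jensen's inequality, (3) and $R^2/s_0=D$ now yield

$$\ln W(s)\ge-2D-\frac{2m(s)}{s_0}+2m'(s).$$

**Averaging over the variance.** Average this over $s\in[s_0,2s_0]$. By (5), the average of $2m(s)/s_0$ is at most $3D/2$. The average of $2m'(s)$ is $2(m(2s_0)-m(s_0))/s_0\ge-D$. A second use of Jensen's inequality gives

$$\mathbb E_{Z\sim\mathbb Q_D}\,e^{-2h(Z)/s_0}\ge e^{-9D/2}.$$

The integrand is at most $1$, and it is at most $e^{-6D}$ where $h>3R^2$. Thus

$$\Pr[h(Z)\le3R^2]\ge e^{-9D/2}-e^{-6D}\ge e^{-5D},$$

because $e^{D/2}-e^{-D}\ge1$ for $D\ge1$. ∎

### A.2 Theorem 1

**The continuous step.** Put $a=\varepsilon L\le L$. Let $x_0$ maximize $\mathcal J(x)-\frac a2\|x\|^2$ over $K$, and put $g_0=\nabla\mathcal J(x_0)$. First-order optimality gives $\langle g_0-ax_0,x-x_0\rangle\le0$ for all $x\in K$. That is, $x_0=\operatorname{Proj}_K(g_0/a)$.

Let $g=\nabla\mathcal J(Z)$, $\delta=\|g-g_0\|$ and $v=\hat x-x_0$. Projections are nonexpansive, so $\|v\|\le\delta/a$. The point $\hat x$ maximizes the $a$-strongly concave function $\langle g,x\rangle-\frac a2\|x\|^2$ over $K$, so

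$$\langle g,v\rangle\ge\tfrac a2\big(\|\hat x\|^2-\|x_0\|^2+\|v\|^2\big).$$

Since $\frac a2\|v\|^2-\delta\|v\|\ge-\delta^2/(2a)$, it follows that $\langle g_0,v\rangle\ge-\frac a2\|x_0\|^2-\delta^2/(2a)$. By smoothness and the choice of $x_0$,

$$\mathcal J(\hat x)\ge\mathcal J(x_0)-\frac a2\|x_0\|^2-\frac{\delta^2}{2a}-\frac{L\delta^2}{2a^2}\ge\max_K\mathcal J-\frac{\varepsilon LR^2}2-\frac{\delta^2}{\varepsilon^2L}.$$

Proposition 2 with $\eta=\varepsilon^3/72$ gives $\delta^2\le\varepsilon^3L^2R^2/2$ with probability at least $e^{-10D}$. This proves the first statement.

**Rounding.** We show that, for every $\hat x$ in the box,

$$\mathbb E\,\mathcal J(x')\ge\mathcal J(\hat x)-\tfrac14S_1\ln(2d).\tag{6}$$

Mollification preserves the nuclear-norm bound and converges uniformly on the box, so we may assume that $\mathcal J$ is smooth. Start independent Brownian motions $X_i$ at $\hat x_i$, and stop each at the time $\sigma_i$ when it reaches $\pm\frac12$. The final vertex has the law of $x'$. Any sum of distinct diagonal entries of the Hessian is at least $-S_1$. Itô's formula therefore gives

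$$\mathbb E\,\mathcal J(x')\ge\mathcal J(\hat x)-\tfrac12S_1\,\mathbb E\max_i\sigma_i.$$

The process $e^{2\pi^2t/9}\cos(2\pi X_i(t)/3)$ is a martingale up to time $\sigma_i$, and the cosine stays at least $\frac12$. Hence $\mathbb Ee^{2\pi^2\sigma_i/9}\le2$. Jensen's inequality gives $\mathbb E\max_i\sigma_i\le\frac9{2\pi^2}\ln(2d)\le\frac12\ln(2d)$, proving (6).

Conditional on a successful continuous step, the nonnegative variable $\mathcal J^*-\mathcal J(x')$ has mean at most $\varepsilon LR^2+\frac14S_1\ln(2d)$. Markov's inequality proves the second statement. ∎

### A.3 A Lemma for the Lower Bounds

Write $w=x/R$, so that the vertices become $\{\pm d^{-1/2}\}^d$. Let $\chi(t)=\max(1-t,0)^3$, a $C^2$ function. For a quadratic $Q(w)=\|Pw-b\|^2$, put $A=P^\top P$ and

$$\mathcal J_Q(x)=2\varepsilon LR^2\,\chi(Q(w)).$$

Its Hessian in $x$ is $2\varepsilon L\big[\chi''(Q)\nabla Q\nabla Q^\top+2\chi'(Q)A\big]$. Cauchy–Schwarz gives $\nabla Q\nabla Q^\top\preceq4QA$. For $t\ge0$ we have $0\le4t\chi''(t)\le6$ and $0\le-2\chi'(t)\le6$. Therefore

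$$\nabla^2\mathcal J_Q=H_1-H_2,\qquad0\preceq H_1,H_2\preceq12\varepsilon LA,\qquad\operatorname{rank}H_1\le1.\tag{7}$$

In particular, the Hessian has at most one positive eigenvalue, and its range lies in that of $A$.

**Lemma 1.** *Let $Q$ be a random quadratic of this form. Suppose that every realization has a vertex with $Q\le1/5$, and that $\Pr[Q(w)\le1]\le\kappa$ for every permitted query or output $w$. Then an attack that is $\varepsilon$-optimal on all the $\mathcal J_Q$ needs at least $1/(2\kappa)-1$ queries.*

*Proof.* Since $\chi(1/5)>1/2$, we have $\mathcal J_Q^*>\varepsilon LR^2$. A successful output must therefore have positive value.

Fix the random choices of an $N$-query attack and run it on the zero function. This determines at most $N+1$ points, including the output. With probability at least $1-(N+1)\kappa$, all of them have $Q>1$. In that case $\mathcal J_Q$ vanishes near each of them, so the run on $\mathcal J_Q$ is identical and fails. Averaging over the random choices gives $(N+1)\kappa\ge1/2$. ∎

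We also use Hoeffding's inequality: for independent uniform signs $\zeta_k$,

$$\Pr\Big[\sum_k\zeta_kt_k\ge\tfrac12\Big]\le\exp\Big(-\frac1{8\sum_kt_k^2}\Big).\tag{8}$$

### A.4 Theorem 2

Put $\alpha_k=\Lambda_k/(12\varepsilon)$, so that $\alpha_1\ge20$ and $\mathcal D_\Lambda(\varepsilon)=\sum_k\ln(1+12\alpha_k)$. By (7), $\mathcal J_Q\in\mathfrak C_\Lambda$ whenever the $k$-th largest eigenvalue of $A$ is at most $\alpha_k$ for all $k$.

Let $m\ge1$ count the indices with $\alpha_k\ge20$. Split $\mathcal D_\Lambda(\varepsilon)=D_1+D_2$ into the sums over $k\le m$ and $k>m$. We build one hard family for each part.

**Coordinates.** Given finitely many positive weights $\omega_k$ with sum $1$, partition the features into blocks $B_k$ with $|B_k|/d\to\omega_k$. The linear forms $z_k=|B_k|^{-1/2}\sum_{i\in B_k}w_i$ are orthonormal. On the vertices, they range independently over grids with endpoints $\pm\sqrt{|B_k|/d}$ and spacing tending to zero.

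So, as $d\to\infty$, every point of $\Pi=\prod_k[-\sqrt{\omega_k},\sqrt{\omega_k}]$ is uniformly within $o(1)$ of the image of a vertex. Both families below are compact and have $Q(\xi)\le1/10$ at a point $\xi\in\Pi$. They thus meet the first condition of Lemma 1 for large $d$.

**Large eigenvalues.** Take $\omega_k=1/m$ for $k\le m$, draw $\xi$ uniformly from $\Pi$, and set

$$Q=\sum_{k\le m}\alpha_k(z_k-\xi_k)^2.$$

The nonzero eigenvalues of $A$ are $\alpha_1,\dots,\alpha_m$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$, and $\Pi$ has volume $(4/m)^{m/2}$. Hence, for fixed $z$,

$$\Pr[Q\le1]\le\prod_{k\le m}\Big(\frac{\pi e}{2\alpha_k}\Big)^{1/2}\le\prod_{k\le m}\alpha_k^{-1/4}\le e^{-D_1/8}.$$

Here we used $\pi e/2<\sqrt{20}$ and $1+12\alpha_k\le\alpha_k^2$.

**Small eigenvalues.** Suppose $m<n$, and put $\Sigma=\sum_{k>m}\alpha_k\ge D_2/12$. For $m<k\le n$, take $\omega_k=\alpha_k/\Sigma$ and $\xi_k=\zeta_k\sqrt{\omega_k}$ with random signs. Set

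$$Q=\frac1{200}\sum_{m<k\le n}\alpha_kz_k^2+4\big(\langle\xi,z\rangle-1\big)^2.$$

Since $\|\xi\|=1$ and these $\alpha_k$ are below $20$, we have $Q(\xi)\le1/10$. The largest eigenvalue of $A$ is at most $4.1\le\alpha_1$. For $j\ge2$, rank-one interlacing bounds the $j$-th by $\alpha_{m+j-1}/200\le\alpha_j$.

The event $Q\le1$ requires both $\sum_k\omega_kz_k^2\le200/\Sigma$ and $\langle\xi,z\rangle\ge\frac12$. By (8), its probability is at most $e^{-\Sigma/1600}\le e^{-D_2/19200}$.

Finally, $\max\{D_1/8,\ D_2/19200\}\ge(D_1+D_2)/20000$. Apply Lemma 1 to the better family. In both families $A$ has rank at most $n$. ∎

### A.5 Theorem 3

**Lower bound.** Draw $\xi$ uniformly from $\{\pm d^{-1/2}\}^d$ and set

$$Q(w)=\beta\|w\|^2+4\big(\langle\xi,w\rangle-1\big)^2,\qquad\beta=\min\Big\{\frac15,\ \frac{d^{-1/p}}{48\varepsilon}\Big\}.$$

Then $Q(\xi)\le1/5$. By (7), the criterion $\mathcal J_Q$ has $S_p\le24\varepsilon L(4+\beta d^{1/p})\le L$.

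The event $Q(w)\le1$ requires $\|w\|^2\le1/\beta$ and $\langle\xi,w\rangle\ge\frac12$. By (8), its probability is at most $e^{-\beta d/8}\le e^{-M/384}$. Lemma 1 applies.

**Upper bound.** If $M=d$, query all $2^d$ vertices. Otherwise put $T=d^{1-1/p}L\ge S_1$ and $\delta=\varepsilon LR^2$, so that $M=TR^2/\delta$. After one query at the center, we can evaluate

$$f(x)=\mathcal J(x)-\mathcal J(0)-\langle\nabla\mathcal J(0),x\rangle.$$

This function satisfies $|f(x)|\le\frac T2\|x\|^2$ and $|\Delta f|\le T$ a.e. Let $s=\delta/(2T)$ and $Z=\sqrt s\,G$. The heat equation gives

$$|\mathbb Ef(x+Z)-f(x)|\le sT/2=\delta/4.$$

For a vertex $x$, define

$$Y_x=f(Z)\exp\Big(\frac{\langle x,Z\rangle}s-\frac{R^2}{2s}\Big).$$

One query at $Z$ provides $Y_x$ for all vertices at once. Shifting the Gaussian gives $\mathbb EY_x=\mathbb Ef(x+Z)$ and

$$\mathbb EY_x^2=e^{R^2/s}\,\mathbb Ef(2x+Z)^2=O\big(e^{2M}T^2(R^2+sd)^2\big)=O\big(e^{2M}d^2\delta^2\big),$$

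where the last step uses $M\le d$.

By Chebyshev's inequality, an average of $O(d^2e^{2M})$ samples is within $\delta/4$ of $\mathbb EY_x$ with probability at least $3/4$. The median of $O(d)$ independent averages has this accuracy with probability at least $1-2^{-d-1}$. By a union bound, with probability at least $1/2$ we know $\mathcal J$ to within $\delta/2$ at every vertex. The vertex with the largest estimate is then within $\delta$ of optimal. ∎

### A.6 Theorem 4

Use the random quadratic of Appendix A.5 with $\beta=0$. Then $Q(\xi)=0$ and $A=4\xi\xi^\top$. By (7), the Hessian has rank at most one and norm at most $48\varepsilon L\le L$. All queries and the output satisfy $\|w\|\le\rho$, so (8) gives $\Pr[Q(w)\le1]\le e^{-d/(8\rho^2)}$. Lemma 1 applies. ∎

### A.7 Proposition 3

By Hoeffding's inequality, a Hamming ball of radius $r/8$ contains at most a fraction $e^{-9r/32}$ of the $r$-cube. A greedy choice therefore gives $n\ge e^{r/4}$ points $\xi_i\in\{\pm(2r)^{-1/2}\}^r$ at pairwise Hamming distance greater than $r/8$. Their Euclidean distances exceed $1/2$.

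Take $2^\ell\ge n$ and $d=2r2^\ell$. Split the first half of the features into $r$ equal blocks, and let $z\in\mathbb R^r$ be the block coordinates of Appendix A.4. On the second half, take $n$ rows of a Hadamard matrix of order $2^\ell$, repeat each $r$ times, and normalize. This gives orthonormal vectors $v_1,\dots,v_n$ whose nonzero entries are $\pm\sqrt{2/d}$. Define

$$\mathcal J(x)=\frac{LR^2}{96}\sum_{i=1}^n\chi\big(16\|z-\xi_i\|^2+16\langle v_i,w\rangle^2\big).$$

The $i$-th summand is supported where $\|z-\xi_i\|\le1/4$, so the supports are disjoint. Each summand has the form $\mathcal J_Q$ with $\varepsilon=1/192$, where $A$ is $16$ times a projector of rank $r+1$. By (7), the Hessian has rank at most $r+1$ and norm at most $L$.

The box contains a point with $z=\xi_i$ at which the second half of $w$ equals $v_i/8$. There the argument of the $i$-th summand is $1/4$, and

$$\nabla\mathcal J=\frac{LR}{96}\,\chi'(1/4)\cdot4v_i=-\frac{27}{384}\,LR\,v_i.$$

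These $n$ gradients are orthogonal, and $27/384>1/15$. ∎
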